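\documentclass[aps,prx,onecolumn,10pt,nofootinbib]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\sP}{\mathsf P}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Extensive Bell nonlocality from weak fermionic correlations}
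\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Joint measurements on many noisy pairs can reveal nonlocality that a
single pair does not show. For qubits this effect ends at a finite level
of white noise, where the pairs become separable. We prove that Majorana
pairs, measured under parity superselection, have no such threshold.
Any state containing an even number $m$ of disjoint Majorana pairs across
a cut, with mean correlation $t\geq11m^{-1/4}$, violates an explicit Bell
inequality with Gaussian measurements and without postselection. At fixed
$t>0$ the violation is exponential in $m$, and exact classical simulation
needs $\Omega(m^2)$ bits of communication. Every state that does not
commute with local parity is nonlocal on sufficiently many copies. In
particular, a fermionic Gaussian state has a nonlocal tensor power if and
only if it is not a product state. For time-reversal-symmetric Gaussian
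states we determine the exponential growth rate of the largest violation,
optimized over all physical measurements and Bell functionals. It is half
the doubly minimized sandwiched R\'enyi-$2$ mutual information, which is
an upper bound for all fermionic Gaussian states. Finally, Gibbs states
of bounded finite-range interactions are nonlocal at every positive finite
temperature, across any cut crossed by sufficiently many hopping terms of
a fixed minimum strength. The proofs rest on a moment bound for minors of
random orthogonal matrices that comes from the exclusion principle.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Entanglement is necessary for the violation of a Bell inequality, and it
is a basic question when it is sufficient. For bipartite pure states the
answer is Gisin's theorem: it always is~\cite{Gisin}. Some entangled mixed
states have a local hidden-variable model for all
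measurements~\cite{Werner,Barrett}. Such a model can fail when several
copies are measured together, as Palazuelos
discovered~\cite{Palazuelos2012}. Many-copy nonlocality was subsequently
established for all states useful for teleportation~\cite{CABV} and,
recently, for all distillable states~\cite{Distillable1,Distillable2}.
For ordinary systems, any result of this kind has a noise threshold.
States near the maximally mixed state are separable~\cite{ZHSL}, and so
are their tensor powers.

Fermions leave room for a different answer. Under parity superselection,
any correlation between odd operators of two parties requires
entanglement~\cite{BCW}. The simplest example has one mode at each party,
\begin{equation}\label{eq:tau}
 \tau_t=\tfrac14(\id+t\,\ii ab),\qquad 0\leq t\leq1,
\end{equation}
where $a$ is one of Alice's Majorana operators and $b$ is one of
Bob's~\cite{Spee}. The correlation $t$ cannot be measured locally, because
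$a$ and $b$ are not observables. Debarba \emph{et al.}\ argued that even
$\tau_1$ remains local on any number of copies~\cite{Debarba}. Salek,
Negari, Smith, Eisert, and Leung corrected this by showing that $\tau_1$
first becomes nonlocal at three copies~\cite{Salek}. They also proved that
the entanglement of formation of $\tau_t$ is nonadditive for every $t>0$.
Their Bell test is less robust. On $\tau_t^{\otimes3}$ its CHSH value is
$2\sqrt2\,t^2$, so it requires $t>2^{-1/4}$.

Here we show that nonlocality also persists for every $t>0$, and that
neither Gaussianity nor independence of the pairs is needed. Let
$\nu(\rho)$ be the largest ratio of the quantum value of a Bell functional
to its local bound, using parity-preserving measurements on $\rho$. If
$\rho$ contains an even number $m\geq8$ of disjoint Majorana pairs across
the cut with mean correlation $t$, we prove
\begin{equation}\label{eq:intro-finite}
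 \nu(\rho)\geq\frac14\exp\!\left(\frac{mt^2}{20}-6\sqrt m\right).
\end{equation}
The measurements are Gaussian and all outcomes are kept. At fixed $t>0$,
reproducing their statistics exactly takes $\Omega(m^2)$ bits of classical
communication, so the cost per pair is unbounded.

Equation~\eqref{eq:intro-finite} also holds for composite odd operators.
It gives a many-copy Gisin theorem for mixed fermionic states: every state
that fails to commute with local parity has a nonlocal tensor power. This
covers all entangled fermionic Gaussian states, and all entangled states
in which one party holds a single mode. We know of no distillation
protocol for $\tau_t$ at small $t$, so the conclusion is not available
from Refs.~\cite{Distillable1,Distillable2}.

The bound applies equally to one copy of an extended system. Gibbs states
of local spin Hamiltonians are separable above a temperature that does not
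depend on system size~\cite{BLMT}, whereas fermionic entanglement can
survive heating~\cite{Parez}. We prove the stronger statement that Bell
nonlocality survives. For bounded finite-range fermionic interactions at
any positive finite temperature, the violation grows at least
exponentially with the number of hopping terms of a fixed minimum strength
that cross the cut.

For Gaussian states we can compute how fast the violation grows. If $\rho$
is Gaussian and locally equivalent to its complex conjugate, then
\begin{equation}\label{eq:intro-rate}
 \lim_{m\to\infty}\frac1m\log\nu(\rho^{\otimes m})=\frac12I_2(\rho),
\end{equation}
where $I_2$ is the doubly minimized sandwiched R\'enyi-$2$ mutual
information. The right side is a single-copy convex optimization, while
the left side includes all physical measurements and all Bell functionals.
The upper bound holds for every fermionic Gaussian state. For $\tau_t$
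the rate is $\frac12\log(1+t^2)$, and Gaussian measurements attain it.
This number is also the fermionic logarithmic negativity of
$\tau_t$~\cite{ShapourianRyu,Salek}.

The common source of these results is a moment inequality. Hypercontractive
estimates for polynomials of degree $\ell$ compare the $L^p$ and $L^2$
norms at a cost exponential in $\ell$; see Ref.~\cite{EKLM} for compact
groups. For linear combinations of $\ell\times\ell$ minors of a random
orthogonal matrix, we show that the cost is only $e^{O(\sqrt{p\ell})}$.

We use several established tools. The quantity $\nu$ was introduced in
Ref.~\cite{JP}. For ordinary pure states it is known up to logarithmic
factors~\cite{BRSW,Palazuelos2014}, and hypercontractivity supplies the
local bound there as well. Our random Gaussian measurements and their
second moments are those of fermionic classical shadows~\cite{ZRM,WHLB}.
Rectangle arguments for Bell functionals appear in Ref.~\cite{LLNRS}, and
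the use of Grothendieck's inequality for local models follows
Refs.~\cite{AGT,DKLR}. Pairing a system with its conjugate through a
maximally entangled vector is familiar from additivity
counterexamples~\cite{HW}. Additivity of $I_2$ for ordinary tensor products
is due to Cheng and Gao~\cite{ChengGao}. Fermionic nonlocality has recently
been studied in two different settings, networks of independent
sources~\cite{Moradi} and multipartite tests with Majorana
bilinears~\cite{Slim}.

Section~\ref{sec:setting} contains the definitions.
Section~\ref{sec:violation} proves Eq.~\eqref{eq:intro-finite} and its
consequences, and Sec.~\ref{sec:rate} proves Eq.~\eqref{eq:intro-rate}.
The appendices treat local models, the additivity of $I_2$, and odd
correlations in Gibbs states.

\section{Fermionic setting and Bell violations}
\label{sec:setting}

We first specify the allowed measurements and the measure of nonlocality.
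The fermionic conventions are those of Refs.~\cite{Bravyi,Salek}, and
logarithms are natural.

\subsection{Modes, parity, and composition}

Alice and Bob each hold finitely many modes, with parity operators $P_A$
and $P_B$. An operator in a party's mode algebra is even or odd according
to whether it commutes or anticommutes with that party's parity. Odd
operators on disjoint sets of modes anticommute. All states commute with
$P_AP_B$, and all local measurement effects are even. In the occupation
basis with Alice's modes first, even local operators act as
$M\otimes\id$ and $\id\otimes N$.

Products of bipartite states are fermionic. The matrix of
$\rho\otimes\rho'$ is the Kronecker product in the order $A_1B_1A_2B_2$.
Passing to the order $A_1A_2B_1B_2$ multiplies each basis vector by
\begin{equation}\label{eq:regroup}
 (-1)^{N_{B_1}N_{A_2}},
\end{equation}
where $N_X$ is the particle number in $X$.

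For pairwise anticommuting Hermitian unitaries $a_1,\ldots,a_m$ and an even
set $I=\{i_1<\cdots<i_{2k}\}$, we write
$\Gamma^a_I=\ii^ka_{i_1}\cdots a_{i_{2k}}$, which is Hermitian. A Gaussian
state obeys Wick's rule and is determined by its covariance matrix. It is
a product state exactly when the Alice--Bob block of that matrix vanishes.
A Gaussian measurement is an orthogonal change of Majorana basis followed
by occupation measurements.

\subsection{Bell functionals and violation rates}

A behavior of $\rho$ is an array
$\sP(s,s'|x,y)=\Tr[\rho\,M_{s|x}\otimes N_{s'|y}]$ with finitely many
settings and outcomes. It is local if it is a mixture of products of
conditional distributions. A state is local if all its behaviors are, and
nonlocal otherwise. A Bell functional $\cB$ is a real linear functional of
such arrays. Let $\omega_c(\cB)$ be the maximum of $|\cB|$ over classical
protocols that use shared randomness and exchange at most $c$ bits, so
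that there are at most $2^c$ transcripts. Thus $\omega_0$ is the local
bound. Behaviors of states are affine combinations of local
ones~\cite{DKLR}, so $\cB(\sP)\neq0$ implies $\omega_0(\cB)>0$.

\begin{definition}[Largest violation and violation rate]
Let $\nu(\rho)$ be the supremum of $|\cB(\sP)|/\omega_0(\cB)$ over
behaviors of $\rho$ and functionals with $\omega_0(\cB)>0$. Let
$\underline R(\rho)$ and $\overline R(\rho)$ be the lower and upper limits
of $m^{-1}\log\nu(\rho^{\otimes m})$. We write $R(\rho)$ when they agree.
\end{definition}

A state with $\nu>1$ is nonlocal, and $\nu(\rho^{\otimes m})$ is
nondecreasing in $m$.

Our tests draw the two settings independently from the Haar measure on
$G=O(m)$. They have finitely many outcomes, and their effects and payoffs
are continuous in the settings. They are limits of finite tests. Indeed,
partition $G$ into finitely many small measurable cells and integrate the
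payoff over each pair of cells. A classical protocol for this finite
functional is also one for the continuous test, with the same value.
Measuring at one point of each cell gives a quantum value that converges
to the continuous one as the cells shrink.

\subsection{The orthogonal group on Fock space}

We write $\E$ and $\norm{h}_p$ for Haar averages and norms of functions on
$G$, and assume $m\geq4$. For operators, $\norm{\cdot}_p$ is the Schatten
norm. The Fock space of $m$ copies of $r$ modes is
$\cF_r=\Lambda(\C^r\otimes\C^m)$. The group mixes the copies through the
real, number-conserving representation $U(O)=\Lambda(\id_r\otimes O)$.
As representations, $\cF_r\cong\cF_1^{\otimes r}$. The summands
$\Lambda^\ell\C^m$ of $\cF_1$ are irreducible and pairwise inequivalent.
Let $\cV_r$ be the space of functions $h(O)=\Tr[XU(O)]$, with $X$ an
operator on $\cF_r$. If $X$ is supported on an irreducible subspace of
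dimension $d$, Schur orthogonality gives
\begin{equation}\label{eq:schur}
 \norm h_2^2=\norm X_2^2/d .
\end{equation}

In the Hilbert--Schmidt metric, each of the two components of $G$ has
Ricci curvature $(m-2)/4\geq m/8$. The Bakry--\'Emery criterion and
Herbst's argument~\cite[Ch.~5]{Meckes} therefore give
\begin{equation}\label{eq:herbst}
 \E_\pm e^{p\phi}\leq\exp\!\left(p\,\E_\pm\phi+4p^2L^2/m\right)
\end{equation}
for every smooth real $\phi$ with $|\nabla\phi|\leq L$. Here $\E_\pm$ is
the normalized average over one component.

\section{Bell violation from odd correlations}
\label{sec:violation}

Our first result certifies nonlocality from a single expectation value.
Nothing is assumed about the higher correlations of the state.

\begin{theorem}[Violation from weak pair correlations]
\label{thm:finite}
Let $m\geq8$ be even. Let $a_1,\ldots,a_m$ be pairwise anticommuting odd
Hermitian unitaries at Alice, let $b_1,\ldots,b_m$ be such a family at
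Bob, and suppose that
\begin{equation}
 \frac1m\sum_{j=1}^m\Tr[\rho\,\ii a_jb_j]\geq t>0 .
\end{equation}
There are a behavior $\sP$ of $\rho$ and a Bell functional $\cB$ such that,
for every integer $c\geq0$,
\begin{equation}\label{eq:finite}
 \frac{\cB(\sP)}{\omega_c(\cB)}
 \geq\frac14\exp\!\left(\frac{mt^2}{20}-6\sqrt{m+c}\right).
\end{equation}
In particular, $\rho$ is nonlocal if $t\geq11m^{-1/4}$. In that case, exact
classical simulation of $\sP$ needs at least $(mt^2/120-1)^2-m$ bits.
The measurements are Gaussian if the $a_j$ and $b_j$ are linear in the
Majorana operators.
\end{theorem}

For example, a singular value decomposition shows that $t$ may be taken to
be the mean of the $m$ largest singular values of the Alice--Bob
covariance block. We begin with the moment bound and then construct the
test.

\subsection{A moment bound from the exclusion principle}

The logarithm of a matrix coefficient is singular at its zeros, so
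Eq.~\eqref{eq:herbst} cannot be applied to it. We apply it to a majorant
built by removing particles. For a set $S$ of modes, let $c_S^\dagger$ be
the ordered product of their creation operators and $c_S$ its adjoint.

\begin{lemma}[A majorant with Lipschitz logarithm]
\label{lem:majorant}
For an operator $X$ on $\cF_r$, put $h(O)=\Tr[XU(O)]$ and
\begin{equation}
 g_j(O)=\sum_{|S|=|T|=j}\bigl|\Tr[Xc_S^\dagger U(O)c_T]\bigr|^2 .
\end{equation}
For all $\eta>0$ and $1\leq p<\infty$,
\begin{equation}\label{eq:majorant}
 \norm h_p\leq e^{4pr/(\eta m)}
 \Bigl(2\sum_{j\geq0}j!\,\eta^j\,\E g_j\Bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $A_j(S,T)=\Tr[Xc_S^\dagger U(O)c_T]$. A dot denotes the derivative at
$\theta=0$ along $e^{\theta K}O$, where $K$ is real antisymmetric and
$\norm K_2=1$. Moving the annihilation operator of the generator through
$U$ gives
\begin{equation}
 \dot U=\sum_{k,l}Y_{kl}\,c_k^\dagger\,U\,c_l,\qquad
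 Y=\id_r\otimes KO,\qquad\norm Y_2^2=r .
\end{equation}
Label the creation operators by the left singular vectors of $Y$, and the
annihilation operators by its right singular vectors. This transforms the
arrays $A_j$ and $\dot A_j$ orthogonally and preserves their norms. In
terms of the singular values $y_l$,
\begin{equation}
 \dot A_j(S,T)=\sum_{l\notin S\cup T}\pm y_l\,
 A_{j+1}(S\cup\{l\},T\cup\{l\}).
\end{equation}
Apply the Cauchy--Schwarz inequality in $l$ and sum over $S,T$. Since no
mode can be occupied twice, a pair $(S',T')$ of sets of size $j+1$ occurs
with total weight $|S'\cap T'|\leq j+1$. Hence
$\sum_{S,T}|\dot A_j(S,T)|^2\leq r(j+1)g_{j+1}$, and
\begin{equation}
 |\dot g_j|\leq2\sqrt{r(j+1)\,g_jg_{j+1}} .
\end{equation}

Let $w_j=j!\,\eta^j$ and $g=\sum_jw_jg_j$, so that $g\geq g_0=|h|^2$.
Because $w_j\sqrt{j+1}=\sqrt{w_jw_{j+1}/\eta}$,
\begin{equation}
 |\dot g|\leq2\sqrt{r/\eta}\,\sum_j\sqrt{w_jg_j\,w_{j+1}g_{j+1}}
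 \leq2\sqrt{r/\eta}\;g .
\end{equation}
For $\delta>0$, the function $\phi=\frac12\log(g+\delta)$ thus has gradient
at most $\sqrt{r/\eta}$. Jensen's inequality gives
$\E_\pm\phi\leq\frac12\log(2\E g+\delta)$. Apply Eq.~\eqref{eq:herbst} on
both components and let $\delta\to0$.
\end{proof}

\begin{proposition}[Moments of minors]
\label{prop:minors}
Let $h(O)=\Tr[X\Lambda^\ell(O)]$ with $0\leq\ell\leq m$. For all
$\varepsilon>0$ and $1\leq p<\infty$,
\begin{equation}\label{eq:minors}
 \norm h_p\leq\sqrt2\,(1+\varepsilon)^{\ell/2}e^{4p/\varepsilon}\norm h_2 .
\end{equation}
\end{proposition}

\begin{proof}
Take $r=1$ in Lemma~\ref{lem:majorant}. The operator $c_TXc_S^\dagger$ is
supported on $\Lambda^{\ell-j}\C^m$, and
$\sum_{|T|=j}c_T^\dagger c_T=\binom\ell j$ on $\Lambda^\ell\C^m$. For
$j\leq\ell$, Eq.~\eqref{eq:schur} gives
\begin{equation}
 \E g_j=\frac{\binom\ell j^2\norm X_2^2}{\binom m{\ell-j}}
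 =\binom\ell j\binom{m-\ell+j}j\norm h_2^2
 \leq\binom\ell j\frac{m^j}{j!}\norm h_2^2 .
\end{equation}
The remaining $g_j$ vanish. Set $\eta=\varepsilon/m$ in
Eq.~\eqref{eq:majorant}.
\end{proof}

Optimizing $\varepsilon$ bounds the factor in Eq.~\eqref{eq:minors} by
$\sqrt2\exp\sqrt{8p\ell}$, uniformly in $m$.

\subsection{The Bell test}

Each party measures occupations in an independently chosen random basis.
The payoff compares the Majorana moments of the two resulting projectors.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $m=2n$ and $a(v)=\sum_jv_ja_j$ for $v\in\mathbb R^m$. For $u\in G$,
define the even projector
\begin{equation}
 \Pi^a_u=\prod_{j=1}^n\frac{\id+\ii\,a(ue_{2j-1})\,a(ue_{2j})}2 .
\end{equation}
For $s\in\{\pm1\}^n$, let $D_s=\diag(s_1,1,\ldots,s_n,1)$. On setting
$x\in G$, Alice performs the projective measurement $\{\Pi^a_{xD_s}\}_s$.
We call $u=xD_s$ her label. Bob does the same with the $b_j$ and obtains a
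label $v$.

Let $\zeta_k\in\Lambda^{2k}\mathbb R^m$ be the sum of the $\binom nk$ wedge
products of $k$ distinct factors $e_{2j-1}\wedge e_{2j}$. Let $\xi_I(u)$,
$|I|=2k$, be the components of $\xi^{(k)}(u)=\Lambda^{2k}(u)\zeta_k$.
Expansion of the projector and Schur orthogonality give
\begin{equation}\label{eq:expansion}
 \Pi^a_u=2^{-n}\sum_{I\ \mathrm{even}}\xi_I(u)\Gamma^a_I,\qquad
 \E\,\xi_I\xi_{I'}=\delta_{I,I'}\lambda_{|I|/2},\qquad
 \lambda_k=\binom nk\Big/\binom{2n}{2k}.
\end{equation}
For $0<z\leq1$, let $\cB$ be the expected value of the payoff
\begin{equation}\label{eq:payoff}
 w(u,v)=\sum_{k=0}^n\frac{(-z^2)^k}{\lambda_k^2}
 \bigl\langle\xi^{(k)}(u),\xi^{(k)}(v)\bigr\rangle .
\end{equation}

\emph{Quantum value.} The labels have joint density
$4^n\Tr[\rho\,\Pi^a_u\Pi^b_v]$ with respect to Haar measure. The operators
$Q_j=\ii a_jb_j$ are commuting Hermitian unitaries, and
$\Gamma^a_I\Gamma^b_I=(-1)^k\prod_{j\in I}Q_j$ for $|I|=2k$. By
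Eq.~\eqref{eq:expansion},
\begin{equation}\label{eq:quantum-value}
 \cB(\sP)=\sum_{I\ \mathrm{even}}z^{|I|}
 \Bigl\langle\prod_{j\in I}Q_j\Bigr\rangle_\rho
 =\frac12\Bigl\langle\prod_j(\id+zQ_j)+\prod_j(\id-zQ_j)\Bigr\rangle_\rho .
\end{equation}
The second product is nonnegative. For $z\leq\frac12$ we have
$\log(\id+zQ_j)\geq zQ_j-z^2$, so Jensen's inequality yields
\begin{equation}\label{eq:quantum-bound}
 \cB(\sP)\geq\tfrac12e^{m(tz-z^2)} .
\end{equation}

\emph{Classical value.} It suffices to consider deterministic protocols.
Such a protocol partitions $G\times G$ into at most $2^c$ rectangles. On
each rectangle, each party's outcome depends only on that party's setting.
Condition on a rectangle whose sides have Haar measures $\mu_A,\mu_B>0$.
The labels are then independent. Alice's label is one of $2^n$ translates
of her setting, so its density obeys $F\leq2^n/\mu_A$.

For a unit vector $\chi$, the function $h=\langle\chi,\xi^{(k)}\rangle$ has
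$\norm h_2^2=\lambda_k$. H\"older's inequality gives
$|\E Fh|\leq\norm F_\infty^{1/p}\norm h_p$. Proposition~\ref{prop:minors}
and maximization over $\chi$ therefore show that
\begin{equation}
 \bigl\lVert\E F\xi^{(k)}\bigr\rVert
 \leq(2^n/\mu_A)^{1/p}\sqrt{2\lambda_k}\,(1+\varepsilon)^ke^{4p/\varepsilon}.
\end{equation}
The same holds for Bob. Insert both bounds in Eq.~\eqref{eq:payoff} and
average over rectangles. By concavity,
$\sum(\mu_A\mu_B)^{1-1/p}\leq2^{c/p}$, and we obtain
\begin{equation}\label{eq:classical-bound}
 \omega_c(\cB)\leq2\,e^{8p/\varepsilon}\,2^{(m+c)/p}
 \sum_{k=0}^n\frac{[(1+\varepsilon)z]^{2k}}{\lambda_k}.
\end{equation}

\emph{Choice of parameters.} We have
\begin{equation}
 \frac1{\lambda_k}=\prod_{i=0}^{k-1}\frac{m-1-2i}{2i+1}\leq\frac{m^k}{k!}.
\end{equation}
With $\varepsilon=1$ and $p=\sqrt{(m+c)/8}\geq1$,
Eq.~\eqref{eq:classical-bound} becomes
\begin{equation}
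 \omega_c(\cB)\leq2\exp\!\left(4mz^2+4\sqrt2\sqrt{m+c}\right).
\end{equation}
Divide Eq.~\eqref{eq:quantum-bound} by this bound and take $z=t/10$. This
gives Eq.~\eqref{eq:finite} with $4\sqrt2$ in place of $6$. The difference
leaves room to pass to a finite test, simultaneously for all $c$.

If $t\geq11m^{-1/4}$, then $\sqrt m\geq121$ because $t\leq1$. At $c=0$ the
exponent in Eq.~\eqref{eq:finite} is at least $\sqrt m/20>\log4$, so
$\rho$ is nonlocal. If $c$ bits suffice to simulate $\sP$, the left side
of Eq.~\eqref{eq:finite} is at most one. This forces
$\sqrt{m+c}\geq mt^2/120-1$.
\end{proof}

\subsection{A many-copy Gisin theorem}

Odd operators on different copies anticommute, so one odd correlation
supplies all the operators that Theorem~\ref{thm:finite} needs.

\begin{corollary}[Many-copy nonlocality]
\label{cor:gisin}
If $[\rho,P_A]\neq0$, then $\underline R(\rho)>0$. Consequently:
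\begin{enumerate}
\item[(i)] A fermionic Gaussian state has a nonlocal tensor power if and
only if it is not a product state. Gaussian measurements suffice.
\item[(ii)] A state in which Alice holds one mode has a nonlocal tensor
power if and only if it is not a mixture of physical product states.
\end{enumerate}
\end{corollary}

\begin{proof}
Expand $\rho$ in Majorana monomials. If $[\rho,P_A]\neq0$, some monomial
that is odd at both parties has nonzero expectation. Adjusting phases gives
odd Hermitian unitaries $a,b$ with $t=\Tr[\rho\,\ii ab]>0$. Apply
Theorem~\ref{thm:finite} to their copies, ignoring one copy when the number
is odd. This gives $\underline R(\rho)\geq t^2/20$.

For a Gaussian state that is not a product, $a$ and $b$ can be single
Majoranas. If Alice holds one mode and $[\rho,P_A]=0$, then $\rho$ is block
diagonal in her occupation and is a mixture of physical products. Tensor
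powers of such mixtures are again such mixtures, and they are local.
\end{proof}

The number of copies must grow as the correlation weakens. For the family
\eqref{eq:tau}, the growth is polynomial.

\begin{proposition}[Onset of nonlocality]
\label{prop:onset}
Let $0<t\leq1$. The state $\tau_t^{\otimes m}$ is local for
$m\leq1/(5t^2)$ and nonlocal for $m\geq(11/t)^4+2$.
\end{proposition}

The second statement follows from Theorem~\ref{thm:finite}. The first
covers all physical measurements and is proved in
Appendix~\ref{app:local}.

\subsection{Gibbs states at every temperature}

We next consider one copy of an interacting system. Let
$\Lambda\subset\mathbb Z^d$ be finite, with $r$ modes per site and Majorana
operators $\gamma$. Consider a Hamiltonian
\begin{equation}\label{eq:hamiltonian}
 H=\sum_IJ_I\,\Gamma^\gamma_I,\qquad J_I\in[-1,1],
\end{equation}
where $I$ runs over nonempty even sets of Majoranas of diameter at most
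$\ell_0$. Divide the sites between Alice and Bob. Given $J>0$, call $I$ a
\emph{transfer term} if $|J_I|\geq J$ and $I$ contains an odd number of
Alice's Majoranas. Hopping across the cut is the basic example.

\begin{theorem}[Thermal nonlocality]
\label{thm:gibbs}
Fix $d,r,\ell_0$, $J>0$, and $0<\beta<\infty$. There are constants
$\kappa>0$ and $L_0$, depending only on these parameters, with the
following property. For every Hamiltonian \eqref{eq:hamiltonian} and every
bipartition with $L\geq L_0$ transfer terms,
\begin{equation}
 \nu\bigl(e^{-\beta H}/\Tr e^{-\beta H}\bigr)\geq e^{\kappa L}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:thermal} provides $t>0$ and $\ell_1$, depending only on the
parameters, such that within distance $\ell_1$ of each transfer term there
is a monomial that is odd at both parties and has expectation of modulus
at least $t$. Each of these neighborhoods meets a bounded number of the
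others. For large $L$, we can therefore choose an even number $m\geq L/C$
of disjoint ones, with $C$ depending only on the parameters. Write their
monomials as $\pm\ii a_jb_j$, with signs chosen so that
$\langle\ii a_jb_j\rangle\geq t$. Odd monomials with disjoint supports
anticommute, so Theorem~\ref{thm:finite} applies.
\end{proof}

The lemma uses compactness, so $\kappa$ and $L_0$ are not explicit. The
monomials may have degree greater than two, and the measurements then need
not be Gaussian.

\section{Exact violation rate for Gaussian states}
\label{sec:rate}

Tensor powers of a Gaussian state are invariant when both parties mix the
copies by the same orthogonal matrix. This symmetry lets the moment bound
control both the best test and the converse. For full-rank physical local
states $\sigma_A,\sigma_B$, define
\begin{equation}\label{eq:I2}
 \cQ(\rho\|\sigma_A,\sigma_B)
 =\Tr\Bigl[\bigl(\rho\,(\sigma_A\otimes\sigma_B)^{-1/2}\bigr)^2\Bigr],
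 \qquad
 I_2(\rho)=\log\inf_{\sigma_A,\sigma_B}\cQ(\rho\|\sigma_A,\sigma_B).
\end{equation}
Here $\log\cQ$ is the sandwiched R\'enyi-$2$ divergence. It is nonnegative
and decreases under channels~\cite{FrankLieb}.

Let $\bar\rho$ be the complex conjugate of $\rho$ in the occupation basis.
We call $\rho$ \emph{time-reversal symmetric} if parity-preserving local
unitaries take $\rho$ to $\bar\rho$. Examples are the Gibbs states of
quadratic Hamiltonians with real hopping and pairing amplitudes. Every
state with one mode per party is also of this kind, since local phase
rotations make its two coherences real.

\begin{theorem}[Single-letter violation rate]
\label{thm:rate}
Every bipartite fermionic Gaussian state satisfies
\begin{equation}\label{eq:rate-general}
 \overline R(\rho)\leq\tfrac12I_2(\rho),\qquad
 R(\rho\otimes\bar\rho)=I_2(\rho).
\end{equation}
If $\rho$ is also time-reversal symmetric, then
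\begin{equation}\label{eq:rate}
 R(\rho)=\tfrac12I_2(\rho).
\end{equation}
\end{theorem}

A Gaussian marginal of deficient rank contains a pure local mode, which
factors out of $\rho$. Adding or discarding that mode does not change the
available behaviors, and by data processing it does not change $I_2$. We
therefore assume that both marginals have full rank.
Appendix~\ref{app:additivity} shows that $I_2$ is then additive under
fermionic products.

In this section, $X\lesssim Y$ means $X\leq e^{Cm^{2/3}}Y$. The constant
$C$ depends only on the number of modes per copy and on any fixed H\"older
exponent.

\subsection{Reduction to irreducible blocks}

We first extend Proposition~\ref{prop:minors} to several modes per copy.

\begin{lemma}[Moments of Fock-space matrix coefficients]
\label{lem:fock}
Fix $r$ and $1\leq p<\infty$. The number $K_r$ of irreducible summands of
$\cF_r$, counted with multiplicity, satisfies $K_r\lesssim1$. Every
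$h\in\cV_r$ satisfies $\norm h_p\lesssim\norm h_2$.
\end{lemma}

\begin{proof}
The character of $\cF_r$ is $\chi^r$, where
$\chi=\sum_\ell\Tr\Lambda^\ell$. Each $\Tr\Lambda^\ell$ has $L^2$ norm one.
Proposition~\ref{prop:minors} with $\varepsilon=m^{-1/2}$ gives
$K_r\leq\E|\chi|^{2r}\leq e^{O(\sqrt m)}$.

Any $h\in\cV_r$ is an orthogonal sum of at most $K_r$ matrix coefficients
of inequivalent irreducible subspaces. It thus suffices to treat
$h=\Tr[XU]$ with $X$ supported on one irreducible subspace $V$, of
dimension $d$. Put $N=rm$, and let $W_j$ be the span of the spaces $c_TV$
with $|T|=j$. This invariant space is a quotient of the representation
$\Lambda^j\C^N\otimes V$. If $V'$ is an irreducible summand of $W_j$, then
$V$ occurs in $\Lambda^j\C^N\otimes V'$, because $\Lambda^j\C^N$ is
self-dual. Hence $\dim V'\geq d/\binom Nj$.

The operator $c_TXc_S^\dagger$ is supported on $W_j$ and has
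Hilbert--Schmidt norm at most $\norm X_2$. Split its trace against $U$ over
the at most $K_r$ summands of $W_j$. The Cauchy--Schwarz inequality and
Eq.~\eqref{eq:schur} give
\begin{equation}
 \E\bigl|\Tr[c_TXc_S^\dagger U]\bigr|^2\leq K_r\binom Nj\norm h_2^2,
 \qquad
 \E g_j\leq K_r\binom Nj^3\norm h_2^2 .
\end{equation}
Since $\sum_jj!\,\eta^j\binom Nj^3\leq\sum_j(\eta N^3)^j/(j!)^2
\leq\exp(2\sqrt{\eta N^3})$, the claim follows from
Lemma~\ref{lem:majorant} with $\eta=m^{-5/3}$.
\end{proof}

Let each party hold at most $r$ modes of $\rho$, and put
$\varrho=\rho^{\otimes m}$. Its covariance matrix is that of $\rho$
tensored with $\id_m$, so $\varrho$ commutes with $U_A(O)\otimes U_B(O)$.
Decompose Alice's Fock space orthogonally into $K_A$ irreducible subspaces
$V_\alpha$ of definite particle number, with projectors $E_\alpha$ and
dimensions $d_\alpha$. Do the same for Bob, with $K_B$ subspaces indexed by
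$\beta$. Write $E_{\alpha\beta}=E_\alpha\otimes E_\beta$ and define
\begin{equation}
 \pi_A=\frac1{K_A}\sum_\alpha\frac{E_\alpha}{d_\alpha},\qquad
 \pi_B=\frac1{K_B}\sum_\beta\frac{E_\beta}{d_\beta},\qquad
 \Delta_m=\max_{\alpha,\beta}\,d_\alpha d_\beta
 \norm{E_{\alpha\beta}\varrho E_{\alpha\beta}}_2^2 .
\end{equation}
For projectors $E,E'$, the Cauchy--Schwarz inequality applied to
$\varrho^{1/2}E\varrho^{1/2}$ and $\varrho^{1/2}E'\varrho^{1/2}$ gives
$\norm{E\varrho E'}_2^2\leq\norm{E\varrho E}_2\norm{E'\varrho E'}_2$. Thus
\begin{equation}\label{eq:blocks}
 \norm{E_{\alpha\beta}\varrho E_{\alpha'\beta'}}_2^2
 \leq\Delta_m\,(d_\alpha d_\beta d_{\alpha'}d_{\beta'})^{-1/2}.
\end{equation}

\begin{lemma}[The dominant block]
\label{lem:dominant}
We have $\Delta_m\lesssim e^{mI_2(\rho)}\lesssim\Delta_m$.
\end{lemma}

\begin{proof}
Direct substitution gives
\begin{equation}\label{eq:Qpi}
 \cQ(\varrho\|\pi_A,\pi_B)=K_AK_B\sum_{\alpha,\beta,\alpha',\beta'}
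 (d_\alpha d_\beta d_{\alpha'}d_{\beta'})^{1/2}
 \norm{E_{\alpha\beta}\varrho E_{\alpha'\beta'}}_2^2 .
\end{equation}
By Eq.~\eqref{eq:blocks}, this lies between $\Delta_m$ and
$(K_AK_B)^3\Delta_m$. By additivity it is at least $e^{mI_2(\rho)}$, which
proves the second inequality.

The function $\cQ$ is jointly convex and has a minimizer
(Lemma~\ref{lem:additivity}). Averaging a minimizer for $\varrho$ over $G$
gives an invariant minimizer $(\sigma_A,\sigma_B)$. The pinching inequality
and Schur's lemma give
$\sigma_A\leq K_A\sum_\alpha E_\alpha\sigma_AE_\alpha\leq K_A^2\pi_A$, and
likewise for Bob. The inverse square root reverses operator order, and
$\Tr[(\varrho S)^2]$ is increasing in $S\geq0$. Hence
$\cQ(\varrho\|\pi_A,\pi_B)\leq(K_AK_B)^2e^{mI_2(\rho)}$, which proves the
first inequality.
\end{proof}

\subsection{An optimal test}

Each party projects a block and its conjugate onto a randomly rotated
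maximally entangled vector. The payoff extracts the trace of the resulting
probability kernel.

\begin{proof}[Achievability in Theorem~\ref{thm:rate}]
The parties share $\varrho\otimes\bar\varrho$, which is
$(\rho\otimes\bar\rho)^{\otimes m}$. Choose $\alpha,\beta$ attaining
$\Delta_m$ and an orthonormal basis $\{e_i\}$ of $V_\alpha$. For $u\in G$,
put
\begin{equation}
 \ket{\psi_u}=\sum_iU_A(u)\ket{e_i}\otimes\ket{\bar e_i},\qquad
 M_u=d_\alpha\ket{\psi_u}\bra{\psi_u}.
\end{equation}
The vector has definite particle number, so $M_u$ is even. Schur's lemma
gives $\E M_u=E_\alpha\otimes\bar E_\alpha$. By Carath\'eodory's theorem,
this average is a convex combination $\sum_i\theta_iM_{O_i}$ of at most
$L=16^{rm}+1$ terms. On setting $x$, Alice uses the effects
$\theta_iM_{xO_i}$, with labels $u=xO_i$. They sum to
$E_\alpha\otimes\bar E_\alpha$. The complementary projector is one more
outcome, which receives payoff zero. Bob defines $N_v$ and his measurement
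in the same way.

The sign \eqref{eq:regroup} is constant on the range of $M_u\otimes N_v$.
The labels therefore have the subnormalized Haar density
\begin{equation}
 f(u,v)=d_\alpha d_\beta\Tr[Z^\dagger\varrho Z\varrho],\qquad
 Z=\bigl(U_A(u)\otimes U_B(v)\bigr)E_{\alpha\beta}.
\end{equation}
Invariance of $\varrho$ gives $f(u,u)=\Delta_m$ for every $u$. In each
variable, $f$ is a matrix coefficient of the tensor square of a Fock
representation, so it belongs to $\cV_{2r}$. Let $\{h_i\}$ be a real
orthonormal basis of $\cV_{2r}$, and take the payoff
\begin{equation}
 w(u,v)=\sum_ih_i(u)h_i(v).
\end{equation}
Writing $f=\sum_{i,j}f_{ij}h_i(u)h_j(v)$, we find that the quantum value is
$\sum_if_{ii}=\E f(u,u)=\Delta_m$.

Under a deterministic local strategy, the labels are independent and have
subnormalized densities $F,F'\leq L$. The value is the inner product of
their orthogonal projections onto $\cV_{2r}$. For $h\in\cV_{2r}$ with
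$\norm h_2=1$, Lemma~\ref{lem:fock} gives
$|\E Fh|\leq L^{1/p}\norm h_p\lesssim L^{1/p}$. Hence
$\omega_0\lesssim L^{2/p}$. Lemma~\ref{lem:dominant} now yields
\begin{equation}
 \underline R(\rho\otimes\bar\rho)\geq I_2(\rho)-\frac{2r\log16}p .
\end{equation}
Letting $p\to\infty$ proves $\underline R(\rho\otimes\bar\rho)\geq I_2(\rho)$.
If $\rho$ is time-reversal symmetric, then
$\nu(\rho^{\otimes2m})=\nu((\rho\otimes\bar\rho)^{\otimes m})$.
Monotonicity in the number of copies gives
$\underline R(\rho)\geq\frac12I_2(\rho)$.
\end{proof}

\subsection{Optimality over all physical measurements}

For the converse, we write every behavior as an inner product of short
vectors. The moment bound enters by limiting how much of a rank-one
operator can lie in a small irreducible subspace.

Let $G$ act by conjugation on Alice's operators. This representation is a
Fock representation with twice as many modes. Decompose it orthogonally
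into irreducible subspaces $W_\mu$, each contained in one block
$\operatorname{Hom}(V_\alpha,V_{\alpha'})$. Write $d_\mu=\dim W_\mu$, and
let $X_\mu$ be the component of $X$ in $W_\mu$.

\begin{lemma}[Components of an effect]
\label{lem:effect}
If $M\geq0$ and $W_\mu\subset\operatorname{Hom}(V_\alpha,V_{\alpha'})$, then
\begin{equation}\label{eq:effect}
 \norm{M_\mu}_2\lesssim(d_\mu d_\alpha d_{\alpha'})^{1/4}\Tr[\pi_AM].
\end{equation}
\end{lemma}

\begin{proof}
First let $X=\ket{\varphi'}\bra\varphi$, with unit vectors
$\varphi\in V_\alpha$ and $\varphi'\in V_{\alpha'}$. Choose a unit vector
$Y\in W_\mu$ with $\langle Y,X\rangle=\norm{X_\mu}_2$. For an orthonormal
basis $\{Y_i\}$ of $W_\mu$, the unit vector
$d_\mu^{-1/2}\sum_i\bar Y_i\otimes Y_i$ is invariant. Its overlap with
$\bar Y\otimes X$ is $\norm{X_\mu}_2/\sqrt{d_\mu}$. The Haar average of a
representation projects onto all invariant vectors, so
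\begin{equation}
 \frac{\norm{X_\mu}_2^2}{d_\mu}\leq
 \E\Bigl[\,\overline{\langle Y,U_AYU_A^\dagger\rangle}\;
 \bra{\varphi'}U_A\ket{\varphi'}\;\overline{\bra\varphi U_A\ket\varphi}\,\Bigr].
\end{equation}
The three factors lie in $\cV_{2r}$ and have $L^2$ norms $d_\mu^{-1/2}$,
$d_{\alpha'}^{-1/2}$, and $d_\alpha^{-1/2}$. H\"older's inequality and
Lemma~\ref{lem:fock} with $p=3$ give
$\norm{X_\mu}_2\lesssim[d_\mu/(d_\alpha d_{\alpha'})]^{1/4}$.

Apply this to each term in a singular value decomposition of
$E_{\alpha'}ME_\alpha$. The claim follows from
\begin{equation}
 \norm{E_{\alpha'}ME_\alpha}_1
 \leq\sqrt{\Tr[E_{\alpha'}M]\Tr[E_\alpha M]}
 \leq K_A\sqrt{d_\alpha d_{\alpha'}}\,\Tr[\pi_AM].
\end{equation}
\end{proof}

\begin{proof}[Converse for Theorem~\ref{thm:rate}]
Decompose Bob's operators in the same way into subspaces
$W_{\mu'}\subset\operatorname{Hom}(V_\beta,V_{\beta'})$. The bilinear form
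$(X,Y)\mapsto\Tr[\varrho\,X\otimes Y]$ is $G$-invariant. By Schur's lemma,
its restriction to $W_\mu\times W_{\mu'}$ either vanishes or has
$d_\mu=d_{\mu'}$ equal singular values $s_{\mu\mu'}$. In the second case,
Eq.~\eqref{eq:blocks} gives
\begin{equation}
 s_{\mu\mu'}\sqrt{d_\mu}
 \leq\norm{E_{\alpha\beta}\varrho E_{\alpha'\beta'}}_2
 \leq\sqrt{\Delta_m}\,(d_\alpha d_\beta d_{\alpha'}d_{\beta'})^{-1/4}.
\end{equation}
These dimension factors cancel those of Eq.~\eqref{eq:effect} for the two
parties. For nonzero effects $M,N$, we can therefore write
\begin{equation}
 \frac{\Tr[\varrho\,M_\mu\otimes N_{\mu'}]}{\Tr[\pi_AM]\,\Tr[\pi_BN]}
\end{equation}
as the inner product of a vector depending only on $M$ and a vector
depending only on $N$, each of norm $\lesssim\Delta_m^{1/4}$.

There are at most $K_{2r}^2\lesssim1$ pairs $(\mu,\mu')$. Concatenate their
vectors and regard the result as a real vector. This gives
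\begin{equation}
 \Tr[\varrho\,M\otimes N]=\Tr[\pi_AM]\,\Tr[\pi_BN]\,
 \langle\xi(M),\xi'(N)\rangle,\qquad
 \norm{\xi(M)},\ \norm{\xi'(N)}\lesssim\Delta_m^{1/4}.
\end{equation}
The weights $\Tr[\pi_AM]$ and $\Tr[\pi_BN]$ sum to one over any
measurement. Lemma~\ref{lem:grothendieck}(i) and Lemma~\ref{lem:dominant}
give $\nu(\varrho)\lesssim e^{mI_2(\rho)/2}$. Hence
$\overline R(\rho)\leq\frac12I_2(\rho)$.

The state $\rho\otimes\bar\rho$ is Gaussian and has
$I_2(\rho\otimes\bar\rho)=2I_2(\rho)$. The same bound for this state,
together with achievability, proves the remaining statements.
\end{proof}

\subsection{The noisy Majorana pair}

For the family \eqref{eq:tau}, the rate has a closed form and the Gaussian
test of Sec.~\ref{sec:violation} already attains it.

\begin{corollary}[Exact rate for $\tau_t$]
For $0\leq t\leq1$,
\begin{equation}
 R(\tau_t)=\tfrac12\log(1+t^2).
\end{equation}
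The rate is unchanged if the parties are restricted to Gaussian
measurements.
\end{corollary}

\begin{proof}
The operator $\tau_t^2$ has marginals proportional to the identity. By
Lemma~\ref{lem:additivity}, $\sigma_A=\sigma_B=\id/2$ is optimal in
Eq.~\eqref{eq:I2}. Thus $I_2(\tau_t)=\log(4\Tr\tau_t^2)=\log(1+t^2)$, and
Theorem~\ref{thm:rate} gives the rate.

For $t>0$ and even $m=2n$, use the payoff \eqref{eq:payoff} with $z=t$.
Equation~\eqref{eq:quantum-value} gives a quantum value of at least
$\frac12(1+t^2)^m$. Vandermonde's identity and log-concavity give
$\binom{2n}{2k}\leq(n+1)\binom nk^2$, so Eq.~\eqref{eq:classical-bound}
implies
\begin{equation}
 \omega_0(\cB)\leq2(n+1)\,e^{8p/\varepsilon}\,2^{m/p}
 \bigl[1+(1+\varepsilon)^2t^2\bigr]^{m/2}.
\end{equation}
Let $m\to\infty$, and then $p\to\infty$ and $\varepsilon\to0$.
\end{proof}

\section{Discussion}

Parity superselection hides the correlation of one Majorana pair from local
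measurements. Many such pairs nevertheless produce a violation that is
exponential in their number, however weak the fixed correlation of each
pair. For a given setting, a local model can choose among only
exponentially many labels. The exclusion principle, through
Lemma~\ref{lem:majorant}, makes that choice worth only a subexponential
factor. The quantum advantage is exponential and eventually dominates.

These are statements about exact probabilities. The payoffs take both signs
and have a large range, so a large ratio does not mean that few
experimental rounds suffice. We have not optimized the constants.

Three questions remain. First, Proposition~\ref{prop:onset} places the
onset of nonlocality between orders $t^{-2}$ and $t^{-4}$, and the true
exponent is not determined. Second, for correlated Gaussian states without
time-reversal symmetry we have shown only that
$0<\underline R\leq\overline R\leq I_2/2$. If the last inequality were
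strict for some state, Eq.~\eqref{eq:rate-general} would make the
regularized rate nonadditive on that state and its conjugate. Third, it
would be interesting to decide whether $\tau_t$ is distillable for small
$t$. If it is not, free fermions provide bound entanglement with
exponentially large Bell violations.

Our lower bounds do not address states that commute with local parity. For
them the sign \eqref{eq:regroup} has no effect and fermionic powers are
ordinary tensor powers. Corollary~\ref{cor:gisin} thus settles many-copy
nonlocality in every case where the two composition rules can differ.

\appendix

\section{Local models from short vectors}
\label{app:local}

We use Grothendieck's inequality in its dual form, with the real constant
bounded by two~\cite{Pisier}. If finitely many real vectors obey
$\norm{\xi_i}\,\norm{\xi'_j}\leq\Gamma$ for all $i,j$, there are random
signs with $\langle\xi_i,\xi'_j\rangle=2\Gamma\,\E[\epsilon_i\epsilon'_j]$.
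The next lemma is a standard consequence; compare Refs.~\cite{AGT,DKLR}.

\begin{lemma}
\label{lem:grothendieck}
Let $\sP$ be a nonsignaling behavior, let $q(s|x)$ and $q'(s'|y)$ be
conditional distributions, and put
$\mathsf D(s,s'|x,y)=q(s|x)q'(s'|y)\langle\xi_{xs},\xi'_{ys'}\rangle$, where
the real vectors obey $\norm{\xi_{xs}}\,\norm{\xi'_{ys'}}\leq\Gamma$.
\begin{enumerate}
\item[(i)] If $\sP=\mathsf D$, then $|\cB(\sP)|\leq(3+8\Gamma)\,\omega_0(\cB)$
for every $\cB$.
\item[(ii)] If $\sP=qq'+\mathsf D$ has marginals $q,q'$ and
$\Gamma\leq\frac18$, then $\sP$ is local.
\end{enumerate}
\end{lemma}

\begin{proof}
For each realization of the signs, define the conditional distributions
\begin{equation}
 q_\pm(s|x)=q(s|x)\Bigl[1\pm\tfrac12\Bigl(\epsilon_{xs}
 -\sum_{\tilde s}q(\tilde s|x)\epsilon_{x\tilde s}\Bigr)\Bigr],
\end{equation}
and similarly $q'_\pm$. Let
$(Tk)(s|x)=k(s|x)-q(s|x)\sum_{\tilde s}k(\tilde s|x)$, and define $T'$
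with $q'$. Then $T(q\epsilon)=q_+-q_-$, so
\begin{equation}\label{eq:centered}
 (T\otimes T')\mathsf D=2\Gamma\,\E\bigl[(q_+-q_-)(q'_+-q'_-)\bigr].
\end{equation}
In case (i), the left side is $\sP-\sP_Aq'-q\sP_B+qq'$, where $\sP_A,\sP_B$
are the marginals. This expresses $\sP$ through product behaviors with
total absolute weight $3+8\Gamma$. In case (ii), the left side is
$\mathsf D$. Since $q_++q_-=2q$ and $q'_++q'_-=2q'$,
Eq.~\eqref{eq:centered} becomes
\begin{equation}
 \sP=(1-8\Gamma)\,qq'+4\Gamma\,\E\bigl[q_+q'_++q_-q'_-\bigr],
\end{equation}
which is a local model.
\end{proof}

\begin{proof}[Locality in Proposition~\ref{prop:onset}]
We have $\tau_t^{\otimes m}=4^{-m}\prod_j(\id+t\,\ii a_jb_j)$. For nonzero
even effects $M,N$, define the states $\widehat M=M/\Tr M$ and
$\widehat N=N/\Tr N$. Terms that are odd at Alice do not contribute, so
\begin{equation}
 \Tr[\tau_t^{\otimes m}M\otimes N]=\frac{\Tr M}{2^m}\,\frac{\Tr N}{2^m}
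 \sum_{I\ \mathrm{even}}(-t^2)^{|I|/2}
 \langle\Gamma^a_I\rangle_{\widehat M}\,\langle\Gamma^b_I\rangle_{\widehat N}.
\end{equation}
Let $a'_j$ be the Majoranas of a second copy of Alice's system. Each
$\id+ta_ja'_j$ is $\sqrt{1+t^2}$ times a unitary. Therefore
\begin{equation}
 \sum_{I\ \mathrm{even}}t^{|I|}\langle\Gamma^a_I\rangle_{\widehat M}^2
 =\Bigl\langle\prod_j(\id+ta_ja'_j)\Bigr\rangle_{\widehat M\otimes\widehat M}
 \leq(1+t^2)^{m/2},
\end{equation}
and likewise for Bob. Separating the term $I=\varnothing$ puts every
behavior in the form of Lemma~\ref{lem:grothendieck}(ii), with
$\Gamma=(1+t^2)^{m/2}-1$. For $mt^2\leq\frac15$, this is at most
$e^{1/10}-1<\frac18$.
\end{proof}

\section{Additivity of the R\'enyi mutual information}
\label{app:additivity}

Fermionic composition can destroy additivity~\cite{Salek}, so we verify
that the additivity of $I_2$~\cite{ChengGao} survives it.

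\begin{lemma}
\label{lem:additivity}
Let $\rho$ have full-rank marginals. Then $\cQ(\rho\|\sigma_A,\sigma_B)$ is
jointly convex in $(\sigma_A,\sigma_B)$ and attains its infimum. Put
$\Xi=(\sigma_A\otimes\sigma_B)^{-1/4}\rho\,(\sigma_A\otimes\sigma_B)^{-1/4}$.
A pair is a minimizer if and only if the state $\Xi^2/\Tr\Xi^2$ has
marginals $\sigma_A$ and $\sigma_B$. On states with full-rank marginals,
$I_2$ is additive under fermionic products.
\end{lemma}

\begin{proof}
The quantity $\cQ$ is the expectation of
$\sigma_A^{-1/2}\otimes\sigma_B^{-1/2}\otimes
\bar\sigma_A^{-1/2}\otimes\bar\sigma_B^{-1/2}$ in the vectorization of
$\rho$. By Ando's theorem~\cite{Ando}, $\bigotimes_iX_i^{-p_i}$ is jointly
operator convex in positive definite $X_i$ when $0\leq p_i\leq1$. This
gives convexity. Data processing gives
\begin{equation}
 \cQ\geq\Tr\bigl[(\rho_A\sigma_A^{-1/2})^2\bigr]
 \geq\lambda_{\min}(\rho_A)^2\,\Tr\sigma_A^{-1},
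\end{equation}
and similarly for Bob. Thus $\cQ$ diverges at the boundary and attains its
infimum.

Vary $\sigma_A^{-1/2}$ to $\sigma_A^{-1/4}(\id+\theta Y)\sigma_A^{-1/4}$,
with $Y$ even and Hermitian. These curves cover all physical tangent
directions. At $\theta=0$, the derivative of $\cQ$ is
$2\Tr[\Xi^2(Y\otimes\id)]$ and that of $\Tr\sigma_A$ is $-2\Tr[\sigma_AY]$.
Stationarity under the trace constraint is therefore equivalent to
$\Tr_B\Xi^2\propto\sigma_A$, and likewise for Bob. By convexity, stationary
pairs are exactly the minimizers.

Given two states and their minimizers, take the fermionic products of the
minimizers at each party. Even operators on different copies commute, so
the resulting $\Xi$ is the fermionic product of the two original ones. The
marginals of a fermionic product are the products of the marginals. The
product pair thus satisfies the criterion, and $\cQ=\Tr\Xi^2$ multiplies.
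\end{proof}

\section{Odd correlations in Gibbs states}
\label{app:thermal}

A thermal state determines its dynamics. It therefore cannot look invariant
under local parity near a term that breaks this symmetry. We use three
standard facts about Kubo--Martin--Schwinger (KMS) states~\cite{BR}.

First, an even, bounded, finite-range interaction generates a dynamics on
the CAR algebra. On local operators this dynamics is given for short times
by the commutator series, with convergence bounds depending only on the
operator and the parameters of the interaction. The proof of Theorem~6.2.4
in Ref.~\cite{BR} applies because even terms commute with all operators of
disjoint support. Second, if dynamics converge strongly, every weak-$*$
limit of their $\beta$-KMS states is $\beta$-KMS for the limiting dynamics
(Proposition~5.3.25). Third, for $0<\beta<\infty$, the dynamics acts in the
GNS representation of a KMS state as the rescaled modular group of that
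state (Theorem~5.3.10). The CAR algebra is simple, so this representation
is faithful, and a state is $\beta$-KMS for at most one dynamics.

\begin{lemma}
\label{lem:thermal}
Fix the parameters of Theorem~\ref{thm:gibbs}. There are $t>0$ and
$\ell_1<\infty$ such that, for every Hamiltonian \eqref{eq:hamiltonian},
every bipartition, and every transfer term, some Majorana monomial
supported within distance $\ell_1$ of that term is odd at both parties and
has Gibbs expectation of modulus at least $t$.
\end{lemma}

\begin{proof}
Otherwise, for every $k$ there is a counterexample with $t=1/k$ and
$\ell_1=k$. Translate it so that its transfer term meets the origin. Extend
it to $\mathbb Z^d$ by adding uncoupled maximally mixed sites, assigned to
Bob. We obtain Hamiltonians $H_k$, regions $A_k$, and $\beta$-KMS states
$\varphi_k$ on one CAR algebra. Every monomial within distance $k$ of the
origin that is odd in $A_k$ has expectation of modulus at most $1/k$. This
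includes monomials of odd total degree and those meeting an added site,
whose expectations vanish.

Pass to a subsequence along which the transfer term is a fixed set $I_0$,
every coefficient $J_I$ converges, the indicator of $A_k$ converges
pointwise, and $\varphi_k$ converges weak-$*$. Denote the limits by $J_I$,
$A$, and $\varphi$. Then $|J_{I_0}|\geq J$ and $|I_0\cap A|$ is odd. The
commutator series converges uniformly in $k$ for short times, and each of
its terms has a limit. By the group property, the dynamics of $H_k$
converge strongly at all times to the dynamics $\alpha_s$ of the limiting
interaction. Hence $\varphi$ is $\beta$-KMS for $\alpha_s$.

Let $\Theta$ be the automorphism that reverses the sign of every Majorana
in $A$. Monomials odd in $A$ have zero expectation in $\varphi$, so
$\varphi\circ\Theta=\varphi$. Thus $\varphi$ is also $\beta$-KMS for
$\Theta\alpha_s\Theta$, and the two dynamics coincide. Differentiating both
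on a Majorana $\gamma_i$ with $i\in I_0$ gives the finite relation
\begin{equation}
 \sum_{I\ni i,\ |I\cap A|\ \mathrm{odd}}J_I\,[\Gamma^\gamma_I,\gamma_i]=0 .
\end{equation}
The commutators $2\Gamma^\gamma_I\gamma_i$ are distinct monomials and are
linearly independent. Hence $J_{I_0}=0$, a contradiction.
\end{proof}

\end{document}
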